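# Beyond Singular Value Thresholding: A Multi-Subspace Zero-Imputation Approach with Data Missing Heterogeneously

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zero-imputation followed by singular value thresholding predicts ratings under heterogeneous missingness. Its error bound is informative only when each user has more ratings than the effective rank of the whole matrix. We give a polynomial-time estimator that satisfies a stronger oracle inequality under the same assumptions. It retains the spectral bound and also competes with approximations in which users belong to, or mix, $q$ unknown subspaces of dimension $r$. When users sufficiently outnumber items, the rank $rq$ is replaced by $r(rq)^{\epsilon}$ for any fixed $\epsilon>0$. No separation, incoherence or correct specification is required. Lower bounds show that the resulting rates are nearly minimax.

**Key words and phrases:** Matrix Completion, Missing Values, Mixed Membership, Oracle Inequality, Sum of Squares.

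## 1. Introduction

Consider $n$ users who rate $m\le n$ items. Each rating is revealed with its own unknown probability of order $\delta$, so a user supplies about $s=m\delta$ ratings. The task is to estimate, for every user and item, the probability that the rating is at least $k$.

Lu and Chen (2024) reduce this task to estimating the means of two zero-imputed binary matrices. If such a matrix has mean $\delta\tilde P$, the error in their Theorem 1 is governed by

$$
\mathcal R_0(\tilde P)=\min_{1\le r\le m}\Big\{\frac rs+\frac1{mn}\sum_{j>r}\sigma_j^2(\tilde P)\Big\}. \tag{1.1}
$$

Related bounds appear in Chatterjee (2015) and Xu (2018). Klopp (2015) obtains the rate $r/s$ for rank $r$ when the sampling probabilities are comparable, and shows that it is minimax. A better rate must therefore use more than the singular values. There is room for this, because (1.1) does not improve as users are added. If users form $q$ groups, each described by $r$ factors, it can still require $s\gg rq$.

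Several lines of work study such structure. Eriksson et al. (2012) complete noiseless unions of subspaces under incoherence and separation conditions, with superpolynomially many users when sampling is sparse. Ongie et al. (2021) study tensor lifts of order $t$, for which about $rq^{1/t}$ entries per user is the relevant scale. Their guarantees concern noiseless identifiability. Gao et al. (2016) and Soni et al. (2016) obtain rates for noisy block and sparse factor models through combinatorial programs, and Golubovic et al. (2026) exploit groups that are given in advance. For mixed memberships, Kleinberg and Sandler (2008) need a number of observations per user that grows polynomially with the number of profiles. Finally, higher moments can cluster Gaussian mixtures at separation $q^\epsilon$ or less (Diakonikolas et al., 2018; Hopkins and Li, 2018; Kothari et al., 2018; Liu and Li, 2022).

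In this paper, we strengthen Theorem 1 of Lu and Chen (2024) in three ways. First, the new oracle inequality holds for every probability matrix and is never worse than the spectral bound, up to a constant. Second, it gives nearly the rate $r/s$ for noisy and approximate unions of many subspaces. Third, it gives nearly the rate $s^{-1/2}$ for arbitrary mixed memberships, even with far more profiles than ratings per user. We are not aware of a published polynomial-time estimator with such an oracle inequality.

Section 2 presents the method and the main theorem. Section 3 gives lower bounds. All proofs are in the Appendix.

## 2. Multi-subspace Zero-imputation for ordered ratings

Let $S_{ij}\in\{1,\dots,K\}$ be the ratings and $R_{ij}\sim\mathrm{Ber}(\delta\tilde O_{ij})$ the observation indicators, all mutually independent. We assume

$$
m\le n,\quad n\ge3,\quad \delta\le1,\quad n\delta\ge C_1\log n,\quad s=m\delta\ge1,\quad 0<c_0\le\tilde O_{ij}\le1. \tag{2.1}
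$$

As in the theorem of Lu and Chen, the tuning may use $\delta$, $c_0$ and $C_1$. For $2\le k\le K$, their zero-imputed matrices are

$$
A^{(k)}_{ij}=R_{ij}1\{S_{ij}\ge k\},\qquad A_{(k);ij}=R_{ij}1\{S_{ij}<k\}.
$$

Write the means as $\delta\tilde P^{(k)}$ and $\delta\tilde P_{(k)}$. Then $P(S_{ij}\ge k)=\tilde P^{(k)}_{ij}/(\tilde P^{(k)}_{ij}+\tilde P_{(k);ij})$, so it suffices to estimate the mean of a binary matrix $A$ with independent entries.

We write $B_i$ for row $i$ of a matrix $B$, viewed as a column vector, and $\Pi_W$ for the orthogonal projection onto $W$. For polynomials, $F\le_{\rm sos}G$ means that $G-F$ is a sum of squares. Fix $\epsilon\in(0,1/2]$ and put

$$
t=\lceil2/\epsilon\rceil,\qquad T=2t^3,\qquad \gamma=\frac1{8T},\qquad d=\min\{m,\lfloor n^\gamma\rfloor\}.
$$

The estimator has three components.

**Reducing the items.** Given a set $H$ of users, form

$$
\hat G=2\sum_{i\notin H}\{A_iA_i^\top-\mathrm{diag}(A_i)\}.
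$$

Let $V_0\in\mathbb R^{m\times d}$ hold orthonormal eigenvectors for its $d$ largest eigenvalues. Obtain $V$ by setting to zero each row of $V_0$ whose squared norm exceeds $d\delta$. A superscript $H$ on a matrix means that its rows outside $H$ are set to zero.

**A convex confidence set.** Assign each entry $(i,j)$ independently and uniformly to one of $2T$ folds, and let

$$
X_{if}=2T\delta^{-1/2}\sum_{j:\,(i,j)\text{ in fold }f}A^H_{ij}V_j\ \in\mathbb R^d .
$$

Let $\Lambda=\Lambda(T)$ be the constant in Lemma 2. Define $\mathcal C$ as the set of $B\in\mathbb R^{n\times d}$ with the following property. There are homogeneous polynomials $F_{i,L}(x)$ of degree $2|L|$ in $x\in\mathbb R^d$, indexed by $i\le n$ and $L\subseteq[2T]$ with $|L|\le T$, such that

$$
0\le_{\rm sos}F_{i,L},\qquad \sum_iF_{i,L}(x)\le_{\rm sos}\Lambda n\|x\|^{2|L|}. \tag{2.2}
$$

Moreover, for all $i$ and all $|L|=T$, as polynomials in $(x,h)\in\mathbb R^{d+1}$,

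$$
h-\langle x,B_i\rangle\le_{\rm sos}1+2^T\sum_{L'\subseteq L}F_{i,L'}(x)\prod_{f\in L\setminus L'}(h-\langle x,X_{if}\rangle)^2. \tag{2.3}
$$

Frobenius projection onto $\mathcal C$ is a semidefinite program of polynomial size. If $\mathcal C$ is empty, replace it by $\{0\}$.

**Fitting subspaces.** Let $B\in\mathbb R^{n\times d}$. For $D,\rho\ge1$ and nonzero weights $w\in[0,1]^n$, put $\bar w_i=w_i/\sum_jw_j$ and

$$
\mathcal F(\Gamma)=I+D\sum_i\bar w_i\frac{B_iB_i^\top}{B_i^\top\Gamma^{-1}B_i+\rho^2}.
$$

Iterate $\mathcal F$ from $I$, stopping at the first $\Gamma$ with $\mathcal F(\Gamma)\preceq2\Gamma$. Record the span $W$ of the eigenvectors of $\Gamma$ with eigenvalue above 2, and set

$$
y_i=\Gamma^{-1/2}B_i\big/(B_i^\top\Gamma^{-1}B_i+\rho^2)^{1/2}.
$$

The children of $w$ are the nonzero vectors $(w_i\langle y_i,y_j\rangle^2)_{i\le n}$, for $j\le n$. Grow this tree from $w\equiv1$ to depth $t-1$. Do so for all powers of two $1\le D\le24n^2$ and $1\le\rho\le2\max(1,\max_i\|B_i\|)$. Let $\mathcal W$ be the list of recorded subspaces.

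Given $\nu\ge1$, cover the users greedily. At each step, choose $W\in\mathcal W$ and a nonempty set $J$ of uncovered users to minimize the price

$$
\max_{i\in J}\mathrm{dist}^2(B_i,W)+\nu(1+\dim W)(n/|J|)^{1/t^2}.
$$

For each $W$ and each size $|J|$, only the nearest uncovered users need to be examined. If the chosen pairs are $(J_l,W_l)$, let $\mathrm{Fit}(B,\nu)$ have rows $\Pi_{W_l}B_i$ for $i\in J_l$.

**Algorithm 1** Candidate estimates of the mean of a binary matrix $A$

1. Divide the users into two halves by independent fair coins.
2. For each half $H$, compute $V$ and $\mathcal C$. Put $B^0=0$ and $j_0=\lceil2\log_2n\rceil$. For $j=0,\dots,j_0$, let $B^{j+1}$ be the projection of $\mathrm{Fit}(B^j,2^{j_0-j})$ onto $\mathcal C$.
3. Output every sum of two matrices $\sqrt\delta B^jV^\top$, one from each half.
4. Also output $A$ with its singular values soft-thresholded at $C_0\sqrt{n\delta}$, where $C_0=C_0(C_1)$ is sufficiently large.

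**Algorithm 2** Multi-subspace Zero-imputation at level $k$

1. Divide the entries into $\Omega_1$ and $\Omega_2$ by independent fair coins.
2. For $A\in\{A^{(k)},A_{(k)}\}$, apply Algorithm 1 to $A\circ1_{\Omega_1}$. Double each candidate and clip its entries to $[0,\delta]$.
3. On $\Omega_2$, let $\hat A$ equal the candidate with the smallest squared distance to $A$ on $\Omega_2$. Exchange $\Omega_1$ and $\Omega_2$ to define $\hat A$ on $\Omega_1$.
4. Output $\hat S^k=\hat A^{(k)}/\max\{\hat A^{(k)}+\hat A_{(k)},\,c_0\delta\}$, computed entrywise.

**Remark 1.** The construction borrows several ideas. Spectral reduction before clustering follows Vempala and Wang (2004), and diagonal deletion follows Florescu and Perkins (2016). The certificates (2.2) adapt those of Hopkins and Li (2018) and Kothari et al. (2018), with folds used in the spirit of the median of means. The map $\mathcal F$ regularizes the iteration of Tyler (1987); see Hardt and Moitra (2013) for its connection with subspace recovery. Polynomial reweighting appears in Barak et al. (2017), greedy pricing in Chvátal (1979), and iteration with approximate projections in Hegde et al. (2015).

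We next describe the approximations with which the estimator competes.

**Definition 1.** The class $\mathcal M(r,q,\beta)$ consists of the $n\times m$ matrices with rows $\sum_{a=1}^q\theta_{ia}$, where $\theta_{ia}\in U_a$ for some subspaces $U_1,\dots,U_q$ of dimension at most $r$, and where, for some labels $a(i)$,

$$
\frac1{mn}\sum_i\Big(\sum_{a\ne a(i)}\|\theta_{ia}\|\Big)^2\le\beta^2 .
$$

Each user has one unrestricted main component, and $\beta$ measures the total size of the others. Thus $\beta=0$ gives a union of subspaces, and $q=1$ gives rank at most $r$.

Write $\psi=r(rq)^\epsilon$. Set $\omega=\delta+\sqrt{m/n}\,\log^2n$ if $m>n^\gamma$, and $\omega=0$ otherwise. Define

$$
\mathcal R_1(\tilde P)=\inf\Big\{\frac{\psi}{s}+\beta\sqrt{\frac{\psi}{s}}+\frac{rq\,\omega}{s}+\frac{\|\tilde P-Q\|_F^2}{mn}\Big\},
$$

where the infimum is over positive integers $r\le m$ and $q$ with $rq\le n^\gamma$, over $\beta\ge0$, and over $Q\in\mathcal M(r,q,\beta)$. Let $\mathcal R=\min(\mathcal R_0,\mathcal R_1)$.

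**Theorem 1.** *Assume (2.1). There is $C=C(\epsilon,c_0,C_1)$ such that, for each $2\le k\le K$, with probability at least $1-Cn^{-2}$,*

$$
\frac1{mn}\sum_{i,j}\big(\hat S^k_{ij}-P(S_{ij}\ge k)\big)^2\le C\big\{\mathcal R(\tilde P^{(k)})+\mathcal R(\tilde P_{(k)})\big\}. \tag{2.4}
$$

*The estimator does not use $r$, $q$ or $\beta$. For fixed $\epsilon$ it runs in polynomial time, in the sense that it uses polynomially many arithmetic operations, eigendecompositions and semidefinite programs of polynomial size.*

**Remark 2.** Keeping only $\mathcal R_0$ recovers the theorem of Lu and Chen. Their display shows only $\tilde P^{(k)}$, but both matrices are needed, as in their corollaries. To see this, take $K=2$, $\delta\le1/2$ and $\tilde P^{(2)}\equiv1/4$, and draw the $\tilde O_{ij}$ independently and uniformly from $\{1/2,1\}$. Only entry $(i,j)$ is informative about the target $1/(4\tilde O_{ij})$, and it is missing with probability at least $1/2$ under either value. Every estimator then has constant risk, although $\tilde P^{(2)}$ has rank one.

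**Remark 3.** The gain can decide whether the bound implies consistency. Let $\tilde O\equiv1$, and let the target be $1/2$ plus one quarter of a $q\times q$ Hadamard matrix expanded into equal blocks. For $q\asymp s\to\infty$, the bound $\mathcal R_0$ stays of constant order. If $q\le n^\gamma$, then $\mathcal R_1\le C(s^{\epsilon-1}+\omega)$. For example, $s\asymp\log n$ and $m\asymp n/\log^6n$ give error $O(s^{\epsilon-1})$.

Two consequences parallel the corollaries of Lu and Chen. Put

$$
\varphi=\min\Big\{1,\ \frac{rq}s,\ \frac rs+\beta\sqrt{\frac rs}\Big\}.
$$

**Corollary 1.** *For any $\epsilon_0>0$ and $\chi\ge1$, there are $\epsilon$ and $\kappa$ with the following property. Assume (2.1) and $n\ge ms^{\kappa}\log^4n$. If $\tilde P^{(k)},\tilde P_{(k)}\in\mathcal M(r,q,\beta)$ with $r\le m$ and $rq\le s^\chi$, then the error in (2.4) is $O_p(s^{\epsilon_0}\varphi)$.*

We say that a matrix has *mixed membership with $q$ profiles* if its rows lie in the convex hull of $q$ vectors in $[0,1]^m$. If the target and $\tilde O$ have $q_1$ and $q_2$ profiles, then both $\tilde P^{(k)}$ and $\tilde P_{(k)}$ have $q_1q_2$ profiles.

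**Corollary 2.** *Assume (2.1). If $\tilde P^{(k)}$ and $\tilde P_{(k)}$ have mixed membership with $q\le n^\gamma$ profiles, then the error in (2.4) is $O_p(q^\epsilon s^{-1/2}+q\omega/s)$.*

Corollary 2 needs no pure users, anchor items or linear independence of the profiles. For fixed $K$, if the conditions of either corollary hold at every level, its rate also holds for $1+\sum_k\hat S^k_{ij}$ as an estimate of $\mathbb E(S_{ij})$.

## 3. Minimax lower bounds

The following bounds hold even when missingness is homogeneous and known.

**Theorem 2.** *Assume (2.1), with $K=2$ and $\tilde O\equiv1$. For an absolute constant $c>0$, the minimax expected value of the error in (2.4) is at least*

*(a) $c\,[\varphi+\min\{1,rq/(n\delta)\}]$ when both matrices range over $\mathcal M(r,q,\beta)$ with $2\le r\le m$;*

*(b) $c\,s^{-1/2}$ when both have mixed membership with $q\ge2\sqrt s$ profiles.*

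For $r\ge2$, Corollary 1 is therefore minimax up to $s^{\epsilon_0}$. For $q\ge2\sqrt s$, the first term of Corollary 2 is minimax up to $q^\epsilon$. Part (a) also shows that the rate $\min(1,rq/s)$ cannot be improved over these classes when $n\asymp m$, so an excess of users is necessary.

We do not prove that the term $rq\omega/s$ is necessary. Its factor $q\sqrt{m/n}$ has the form of a conjectured computational threshold in Gaussian clustering; see Even et al. (2024). We have not optimized $\gamma$, the constants or the running time, and the estimator is not proposed as a practical replacement for thresholding.

## Appendix: Proofs

In Sections A.1–A.4, $A$ has independent Bernoulli entries with mean $M\in[0,\delta]^{n\times m}$, and $H$ is one of the halves in Algorithm 1. Constants $C$ depend only on $\epsilon,c_0,C_1$.

### A.1 The reduction

**Lemma 1.** *With probability at least $1-Cn^{-2}$, for all positive integers $u\le n^\gamma$,*

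$$
\|M(I-VV^\top)\|_F^2\le C\Big\{\sum_{j>u}\sigma_j^2(M)+n\delta(1+u\omega)\Big\}.
$$

*Proof.* If $m\le n^\gamma$, then $V_0$ is orthogonal and no row is removed, because $d\delta=s\ge1$. The left side is then zero. Assume $m>n^\gamma$.

Put $G=M^\top M$ and write $\hat G=\sum_iY_i$, where $Y_i=2\cdot1\{i\notin H\}(A_iA_i^\top-\mathrm{diag}A_i)$. These matrices are independent, and $\|\mathbb E\hat G-G\|\le n\delta^2$.

Let $b=12s\log n$ and $\bar Y_i=Y_i1\{\|A_i\|_1\le b\}$. Chernoff's bound gives $P(\|A_i\|_1>b)\le2^{-b}\le n^{-8}$. Hence no truncation occurs with probability at least $1-n^{-7}$, and $\|\sum_i\mathbb E(Y_i-\bar Y_i)\|\le1$. For a binary vector $z$,

$$
(zz^\top-\mathrm{diag}\,z)^2=(\|z\|_1-2)zz^\top+\mathrm{diag}\,z .
$$

Since $\mathbb EA_iA_i^\top\preceq M_iM_i^\top+\delta I$, we obtain $\sum_i\mathbb E\bar Y_i^2\preceq4bG+8bn\delta I$. Also $\|\bar Y_i\|\le2b$.

Let $\tau_0=C'\delta\sqrt{mn}\log^2n$, and multiply each $\bar Y_i-\mathbb E\bar Y_i$ on both sides by $(G+\tau_0I)^{-1/2}$. The resulting matrices have norm at most $b_0=4b/\tau_0$. The sum of their second moments has norm at most $v_0=4b/\tau_0+8bn\delta/\tau_0^2$. For $C'\ge1$, both numbers are at most $144/(C'\log n)$.

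By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), the sum of these matrices has norm above $x$ with probability at most $2m\exp\{-x^2/(2v_0+2b_0x/3)\}$. Take $x=1/2$ and $C'$ large. With probability at least $1-Cn^{-2}$,

$$
\tfrac12G-\tau I\preceq\hat G\preceq\tfrac32G+\tau I,\qquad \tau=\tau_0+n\delta^2+1\le Cn\delta\omega .
$$

Let $G_\perp$ be the compression of $G$ to the orthogonal complement of the columns of $V_0$. Order eigenvalues decreasingly. For $j\le m-d$,

$$
\lambda_j(G_\perp)\le2\lambda_{j+d}(\hat G)+2\tau\le3\lambda_{j+d}(G)+4\tau,\qquad \lambda_j(G_\perp)\le\lambda_j(G).
$$

Use the first bound for $j\le u$ and the second for $j>u$. As $u\le d$,

$$
\|M(I-V_0V_0^\top)\|_F^2=\mathrm{tr}\,G_\perp\le4\sum_{j>u}\sigma_j^2(M)+4u\tau .
$$

Finally, write $V=\Delta V_0$, with $\Delta$ a diagonal zero-one matrix. At most $1/\delta$ rows are removed, so $\|M(I-\Delta)\|_F^2\le n\delta$. The lemma follows from

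$$
M(I-VV^\top)=M(I-V_0V_0^\top)\Delta+M(I-\Delta)(I+V_0V_0^\top\Delta).\qquad\square
$$

### A.2 The confidence set

Condition on $H$ and on the rows outside $H$. This fixes $V$, which satisfies $V^\top V\preceq I$ and $\|V_j\|^2\le d\delta$. Put $\mu=\delta^{-1/2}M^HV$ and $g_{if}=X_{if}-\mu_i$.

**Lemma 2.** *There is $\Lambda=\Lambda(T)$ such that, with probability at least $1-Cn^{-2}$, we have $\mu\in\mathcal C$ and*

$$
\sum_i|\langle v,\mu_i-B_i\rangle|^T\le Cn\quad\text{for all }B\in\mathcal C\text{ and }\|v\|=1. \tag{A.1}
$$

*Proof.* **Step 1: a noise certificate.** We show that, with the stated probability,

$$
\sum_i\prod_{f\in L}\langle x,g_{if}\rangle^2\le_{\rm sos}\Lambda n\|x\|^{2|L|}\quad\text{for all }|L|\le T. \tag{A.2}
$$

The case $L=\emptyset$ only needs $\Lambda\ge1$. Fix $L$ with $u=|L|\ge1$, fix $i$, and put $z=Vx$. Then $\langle x,g_{if}\rangle=\delta^{-1/2}\sum_jz_j\zeta_{jf}$, where

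$$
\zeta_{jf}=2TA^H_{ij}1\{(i,j)\text{ in fold }f\}-p_j,\qquad p_j=M^H_{ij}.
$$

These variables are centered, bounded by $2T$, and independent across $j$. For each $j$, at most one of them differs from $-p_j$, and a given one does so with probability $p_j/(2T)$.

Expand $\mathbb E\prod_{f\in L}\langle x,g_{if}\rangle^2$. Suppose item $j$ occurs $e$ times in a term, in $e'$ distinct folds. Then $e'\ge e/2$, and the absolute value of its factor in the expectation is at most

$$
(2T)^{e'}(1+e')p_j^{e'}\le C\delta^{e/2}.
$$

This factor is zero if $e=1$. The powers of $\delta$ cancel the normalization $\delta^{-u}$. The expectation is therefore $\sum_\alpha c_\alpha z^\alpha$, with $|c_\alpha|\le C$, over multi-indices of degree $2u$ having no coordinate equal to 1.

Write $\alpha=\alpha'+\alpha''$ with $|\alpha'|=|\alpha''|=u$ by halving each coordinate and sharing the odd remainders equally. Both parts have the same support as $\alpha$, so each multi-index of degree $u$ arises at most $C$ times. Since $\pm2z^\alpha\le_{\rm sos}z^{2\alpha'}+z^{2\alpha''}$,

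$$
\mathbb E\prod_{f\in L}\langle x,g_{if}\rangle^2\le_{\rm sos}C\sum_{|\alpha'|=u}z^{2\alpha'}\le_{\rm sos}C\|z\|^{2u}\le_{\rm sos}C\|x\|^{2u}.
$$

For the fluctuation, put $\Phi_i=\bigotimes_{f\in L}g_{if}$, so that the product in (A.2) is $\langle x^{\otimes u},\Phi_i\rangle^2$. Each coordinate of $g_{if}$ is a sum of independent centered terms bounded by $2T\sqrt d$, with total variance at most $2T$. By Bernstein's inequality, its $L_{16T}$ norm is at most $C\sqrt d$.

By Hölder's inequality, each entry of $\Phi_i\Phi_i^\top$ has $L_8$ norm at most $Cd^T$. There are at most $d^{2T}$ entries, and the $\Phi_i$ are independent. The Marcinkiewicz–Zygmund and Minkowski inequalities give

$$
\Big(\mathbb E\Big\|\sum_i(\Phi_i\Phi_i^\top-\mathbb E\Phi_i\Phi_i^\top)\Big\|_F^8\Big)^{1/8}\le Cd^{2T}\sqrt n\le Cn^{3/4}.
$$

With probability at least $1-Cn^{-2}$, this centered matrix is thus $\preceq nI$. Its quadratic form at $x^{\otimes u}$ is then $\le_{\rm sos}n\|x\|^{2u}$. A union bound over $L$ proves (A.2), with constants depending only on $T$.

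**Step 2: coverage.** Take $F_{i,L}=\prod_{f\in L}\langle x,g_{if}\rangle^2$. Then (2.2) follows from (A.2). Let $\xi=h-\langle x,\mu_i\rangle$. For every $f$, we have $\xi=(h-\langle x,X_{if}\rangle)+\langle x,g_{if}\rangle$. Nonnegative univariate polynomials are sums of squares, so for $|L|=T$,

$$
\xi\le_{\rm sos}1+\xi^{2T}\le_{\rm sos}1+2^T\prod_{f\in L}\big\{(h-\langle x,X_{if}\rangle)^2+\langle x,g_{if}\rangle^2\big\}.
$$

Expanding the product gives (2.3) for $B=\mu$.

**Step 3: width.** Let $B\in\mathcal C$ have certificates $F_{i,L}$, and fix a unit vector $v$. Put $e_i=\langle v,\mu_i-B_i\rangle$ and $\phi_i=\sum_LF_{i,L}(v)$. By (2.2), $\sum_i\phi_i\le Cn$.

Let $L_i$ index the $T$ smallest values of $|\langle v,g_{if}\rangle|$, and let $\kappa_i$ be the maximum of these values and 1. Then $\kappa_i^{2T}\le1+\prod_{f\notin L_i}\langle v,g_{if}\rangle^2$. Summing (A.2) over all sets of size $T$ gives $\sum_i\kappa_i^{2T}\le Cn$.

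Evaluate (2.3) with $L=L_i$ at $(x,h)=\lambda(v,\langle v,\mu_i\rangle)$. For all real $\lambda$,

$$
\lambda e_i\le1+2^T\lambda^{2T}\kappa_i^{2T}\phi_i .
$$

For $e_i\neq0$, the choice $\lambda=2/e_i$ gives $e_i^{2T}\le8^T\kappa_i^{2T}\phi_i$. Taking square roots and applying Cauchy–Schwarz proves (A.1). $\square$

The set $\mathcal C$ is convex. It is closed because the certificates are bounded and the cone of sums of squares of bounded degree is closed. Evaluating (2.3) at $(\lambda v,0)$ in the same way, with $\|X_{if}\|\le2Tm$, shows that $\|B_i\|\le Cn^2$ for every $B\in\mathcal C$, whatever the data.

### A.3 The subspace fit

The next two lemmas are deterministic, and hold for $1\le r\le n$.

**Lemma 3.** *Let $\mathcal I$ be a set of $\alpha n\ge1$ users whose rows $B_i$ are within distance $\eta$ of a subspace $U$ of dimension at most $r$. There is $W\in\mathcal W$ with $\dim W\le48r\alpha^{-1/t}$ such that at least $(6r)^{-t}\alpha n$ of these users satisfy $\mathrm{dist}^2(B_i,W)\le8+32\eta^2$.*

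*Proof.* The map $\mathcal F$ preserves the semidefinite order, and $I\preceq\mathcal F(I)$, so its iterates increase. They are bounded by $(1+D\max_i\|B_i\|^2)I$. Each step before stopping at least doubles the determinant. Hence the iteration stops within $d\log_2(1+D\max_i\|B_i\|^2)$ steps.

At termination, $\Gamma\preceq\mathcal F(\Gamma)\preceq2\Gamma$, and so

$$
I-\Gamma^{-1}\preceq D\sum_i\bar w_iy_iy_i^\top\preceq2I. \tag{A.3}
$$

Since $\|y_i\|\le1$, taking traces gives $\dim W\le2D$. By the definition of $W$, $\mathrm{dist}^2(B_i,W)\le2B_i^\top\Gamma^{-1}B_i$. By (A.3), a child has at most $2/D$ times the total weight of its parent.

We may assume $\eta\le\max_i\|B_i\|$. Choose grid values with

$$
12r\alpha^{-1/t}<D\le24r\alpha^{-1/t},\qquad \eta\le\rho\le\max(1,2\eta).
$$

Call user $i$ *served* at a node if $B_i^\top\Gamma^{-1}B_i\le4\rho^2$. A served user has the required distance from $W$.

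Consider a node at depth $l<t$ with $w(\mathcal I)\ge(6r)^{-l}\alpha n$. The root is such a node. If served users carry at least half of $w(\mathcal I)$, we are done, because all weights are at most 1.

Otherwise, let $\mathcal I'$ be the unserved part of $\mathcal I$, and put $U'=\Gamma^{-1/2}U$. For $i\in\mathcal I'$, the vector $\Gamma^{-1/2}B_i$ has norm above $2\rho$ and is within $\rho$ of $U'$. Thus $\|\Pi_{U'}y_i\|^2\ge3/5$. With $\Sigma=\sum_{i\in\mathcal I'}w_iy_iy_i^\top$,

$$
\sum_{i,j\in\mathcal I'}w_iw_j\langle y_i,y_j\rangle^2=\|\Sigma\|_F^2\ge\frac{(\mathrm{tr}\,\Pi_{U'}\Sigma)^2}r\ge\frac{w(\mathcal I')^2}{3r}.
$$

Some child $w'$ therefore has $w'(\mathcal I)\ge w(\mathcal I')/(3r)\ge w(\mathcal I)/(6r)$. If this alternative occurred $t$ times, we would have $(6r)^{-t}\alpha n\le(2/D)^tn$. This contradicts the choice of $D$. $\square$

For $Z=\mathrm{Fit}(B,\nu)$, define $\mathrm{pen}(Z)=\sum_l(1+\dim W_l)|J_l|(n/|J_l|)^{1/t^2}$.

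**Lemma 4.** *If the rows of $\Theta$ lie in a union of $q$ subspaces of dimension at most $r$, then*

$$
\|B-Z\|_F^2+\nu\,\mathrm{pen}(Z)\le64\|B-\Theta\|_F^2+C\nu n\psi .
$$

*Proof.* Charge each user the price of the step that covers that user. The left side is at most the total charge.

Partition the users according to a subspace containing $\Theta_i$. In a group of size $n_a$, sort the values $\|B_i-\Theta_i\|$ as $\eta_1\ge\dots\ge\eta_{n_a}$. Consider the member covered $u$th from last, breaking ties arbitrarily. Just before that step, at least $u$ members were uncovered. At least $u/2$ of them were within $\eta_{\lceil u/2\rceil}$ of the group's subspace.

Apply Lemma 3 to those members, with $\alpha\ge u/(2n)$. It supplies an available pair $(J,W)$ whose price is at most

$$
8+32\eta_{\lceil u/2\rceil}^2+49\nu r\alpha^{-1/t}\{(6r)^t/\alpha\}^{1/t^2}\le32\eta_{\lceil u/2\rceil}^2+C\nu r^{1+1/t}(n/u)^{2/t}.
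$$

The greedy price is no larger. When we sum over $u$ and over groups, each distance appears at most twice. Since $t\ge4$,

$$
\sum_a\sum_{u\le n_a}(n/u)^{2/t}\le2n^{2/t}\sum_an_a^{1-2/t}\le2nq^{2/t}.
$$

Finally, $r^{1+1/t}q^{2/t}\le\psi$. $\square$

### A.4 The iteration

**Lemma 5.** *Work on the event of Lemma 2. Let $U_1,\dots,U_q\subseteq\mathbb R^d$ have dimension at most $r\le n$. Suppose $\mu=\Theta+N+\Xi$, where $\Theta_i\in U_{a(i)}$ and $N_i=\sum_aN_{ia}$ with $N_{ia}\in U_a$. Put $b^2=\sum_i(\sum_a\|N_{ia}\|)^2$. Then*

$$
\min_j\|B^j-\mu\|_F^2\le C\big(\|\Xi\|_F^2+n\psi+b\sqrt{n\psi}\big).
$$

*Proof.* **Step 1: correlations.** Let $E=\mu-B$ with $B\in\mathcal C$. Apply Hölder's inequality and (A.1) to each vector in an orthonormal basis of a subspace $W$. For every nonempty set $J$ of users,

$$
\sum_{i\in J}\|\Pi_WE_i\|^2\le C\dim(W)\,|J|\,(n/|J|)^{1/t^3}. \tag{A.4}
$$

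Suppose each $i\in J$ is assigned one of $q$ subspaces of dimension at most $r$, say $U(i)$. By (A.4) and concavity,

$$
\sum_{i\in J}\|\Pi_{U(i)}E_i\|^2\le Crq^{1/t^3}|J|(n/|J|)^{1/t^3}. \tag{A.5}
$$

Take $J=[n]$ and assign to each user the $U_a$ maximizing $\|\Pi_{U_a}E_i\|$. Cauchy–Schwarz gives

$$
\langle E,N\rangle\le Cb\sqrt{n\psi}. \tag{A.6}
$$

Now let $Z$ be any output of Fit. For $i\in J_l$, the vector $\Theta_i-Z_i$ lies in $W_l+U_{a(i)}$. This space is the orthogonal sum of $W_l$ and one of $q$ subspaces of dimension at most $r$. Put $x=rq^{1/t^3}$ and $z_l=(n/|J_l|)^{1/t^2}$. By (A.4) and (A.5),

$$
\sum_l\sum_{i\in J_l}\|\Pi_{W_l+U_{a(i)}}E_i\|^2\le C\,\mathrm{pen}(Z)+C\sum_l|J_l|\,xz_l^{1/t}.
$$

Young's inequality gives $xz_l^{1/t}\le z_l+x^{t/(t-1)}\le z_l+\psi$. Consequently,

$$
\langle E,\Theta-Z\rangle\le C\{\mathrm{pen}(Z)+n\psi\}^{1/2}\|\Theta-Z\|_F. \tag{A.7}
$$

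**Step 2: contraction.** Put $\eta=\|\mu-\Theta\|_F\le\|\Xi\|_F+b$. Consider step $j$, with $\nu=2^{j_0-j}$, $Z=\mathrm{Fit}(B^j,\nu)$ and $E=\mu-B^{j+1}$. Suppose

$$
\|B^j-\mu\|_F^2\le\nu n\psi,\qquad \eta^2\le\nu n\psi/4. \tag{A.8}
$$

Lemma 4 gives $\mathrm{pen}(Z)\le Cn\psi$ and $\|\Theta-Z\|_F^2\le C\nu n\psi$. Since $B^{j+1}$ is the projection of $Z$ onto a convex set containing $\mu$, we have $\|E\|_F^2\le\langle E,\mu-Z\rangle$. By (A.7), for a constant $C_*\ge1$,

$$
\|E\|_F^2\le\langle E,\mu-\Theta\rangle+C_*n\psi\sqrt\nu . \tag{A.9}
$$

In particular, $\|E\|_F^2\le\eta^2+2C_*n\psi\sqrt\nu$. This is at most $\nu n\psi/2$ whenever

$$
\nu\ge\nu_*:=\max\{4\eta^2/(n\psi),\,64C_*^2\}.
$$

Also $\|B^0-\mu\|_F^2\le ns\le n^2\le2^{j_0}$. By induction, (A.8) holds at every step with $\nu\ge\nu_*$.

If there is such a step, take the last one, for which $\nu<2\nu_*$. Substituting $\mu-\Theta=N+\Xi$ in (A.9) and using (A.6) gives

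$$
\|E\|_F^2\le\|\Xi\|_F^2+Cb\sqrt{n\psi}+Cn\psi\sqrt{\nu_*}.
$$

If there is no such step, then $\nu_*>n^2$, so $\|B^0-\mu\|_F^2\le n\psi\sqrt{\nu_*}$. In both cases the lemma follows from

$$
n\psi\sqrt{\nu_*}\le C(n\psi+\eta\sqrt{n\psi})\le C(n\psi+\|\Xi\|_F^2+b\sqrt{n\psi}).\qquad\square
$$

### A.5 Proof of Theorem 1

**The candidates.** Write $M=\delta\tilde P$. We claim that, with probability at least $1-Cn^{-2}$, some output $\hat M$ of Algorithm 1 satisfies

$$
\|\hat M-M\|_F^2\le C\delta^2mn\,\mathcal R(\tilde P). \tag{A.10}
$$

For $\mathcal R_1$, work on the events of Lemmas 1 and 2 for both halves. These events do not depend on $r,q,\beta$ or $Q$. Take an admissible $Q\in\mathcal M(r,q,\beta)$. Map its components $\theta_{ia}$ to $\sqrt\delta\,1\{i\in H\}V^\top\theta_{ia}$. Let $\Theta$ collect the main components and $N$ the others. Lemma 5 applies with

$$
\|\Xi\|_F^2\le\delta\|\tilde P-Q\|_F^2,\qquad b\le\beta\sqrt{ns}.
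$$

Moreover,

$$
\|\sqrt\delta B^jV^\top-M^H\|_F^2\le2\delta\|B^j-\mu\|_F^2+2\|M(I-VV^\top)\|_F^2.
$$

Since $\mathrm{rank}(Q)\le rq$, Lemma 1 with $u=rq$ bounds the last term by $C\{\delta^2\|\tilde P-Q\|_F^2+n\delta(1+rq\omega)\}$. Add the two halves and divide by $\delta^2mn=\delta ns$. This proves (A.10) with $\mathcal R_1$.

For $\mathcal R_0$, we recall the standard thresholding argument. Theorem 5.2 of Lei and Rinaldo (2015) concerns graphs on $n'$ vertices with independent edges of probability at most $\bar d/n'$, where $\bar d\ge c\log n'$. It states that the centered adjacency matrix has norm at most $C(c)\sqrt{\bar d}$ with probability at least $1-n'^{-2}$. With $n'=m+n$ and $\bar d=2n\delta$, it gives $\|A-M\|\le\lambda:=C_0\sqrt{n\delta}$.

The thresholded matrix then satisfies $\|\hat M-M\|\le2\lambda$. By Weyl's inequality, $\sigma_j(\hat M)\le\sigma_j(M)$ for all $j$. Thus $\hat M-M$ is within squared Frobenius distance $4\sum_{j>r}\sigma_j^2(M)$ of a matrix of rank at most $2r$, and

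$$
\|\hat M-M\|_F^2\le8r\lambda^2+4\sum_{j>r}\sigma_j^2(M).
$$

This completes (A.10).

**Validation.** The matrix $A\circ1_{\Omega_1}$ has independent Bernoulli entries with mean $M/2$, and $\mathcal R(\tilde P/2)\le\mathcal R(\tilde P)$. Hence one of the $O(\log^2n)$ doubled and clipped candidates $\hat M_l$ satisfies (A.10).

Condition on the split, the entries in $\Omega_1$ and the randomness of Algorithm 1. Put $D_l=(\hat M_l-M)\circ1_{\Omega_2}$. The centered sum $\langle A-M,D_l\rangle$ has independent terms bounded by $\delta$, and variance at most $\delta\|D_l\|_F^2$. By Bernstein's inequality, with probability at least $1-Cn^{-2}$,

$$
|\langle A-M,D_l\rangle|\le\tfrac14\|D_l\|_F^2+C\delta\log n\quad\text{for all }l.
$$

The selected index $\hat l$ minimizes $\|D_l\|_F^2-2\langle A-M,D_l\rangle$. Therefore $\|D_{\hat l}\|_F^2\le3\min_l\|D_l\|_F^2+C\delta\log n$. The same holds with $\Omega_1$ and $\Omega_2$ exchanged. Since $\mathcal R\ge1/s$, the logarithmic term is absorbed, and $\hat A$ satisfies (A.10).

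**The ratio.** Fix an entry, and let $e_1,e_2$ be the errors of $\hat A^{(k)}$ and $\hat A_{(k)}$ there. Let $\hat O$ be the denominator in Algorithm 2. Since $O=\delta\tilde O_{ij}\ge c_0\delta$, we have $|\hat O-O|\le|e_1|+|e_2|$. With $p=P(S_{ij}\ge k)$,

$$
|\hat S^k_{ij}-p|=\frac{|e_1+p(O-\hat O)|}{\hat O}\le\frac{2|e_1|+|e_2|}{c_0\delta}.
$$

Squaring and summing proves (2.4).

**Computation.** All iterates have rows of norm at most $Cn^2$. Each list $\mathcal W$ therefore has $O(n^{t-1}\log^2n)$ members, and each member takes $O(d\log n)$ iterations of $\mathcal F$. A greedy cover takes at most $n$ steps. There are $O(\log n)$ fits and projections in total. $\square$

### A.6 Proofs of the corollaries

For Corollary 1, take $\epsilon=\min(1/2,\epsilon_0/\chi)$ and $\kappa=(\chi+1)/\gamma$. Then $n^\gamma\ge s^{\chi+1}\ge rq$. If $m\le n^\gamma$, then $\omega=0$. Otherwise, $\delta=s/m\le s^{-\chi}$ and $\sqrt{m/n}\log^2n\le s^{-\chi}$. In both cases $rq\omega\le2$. Also $\psi\le rs^{\epsilon_0}$, $\mathcal R_0\le rq/s$, and the error is at most 1. Theorem 1 now gives the claim.

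For Corollary 2, a matrix with $q$ profiles belongs to $\mathcal M(1,q,1)$, because each profile has norm at most $\sqrt m$. Apply Theorem 1 with $r=\beta=1$. $\square$

### A.7 Proof of Theorem 2

We use Assouad's method. Let $\Delta_l$ be mutually orthogonal matrices with $\|\Delta_l\|_F^2\le1/(32\delta)$ and $\sum_l|\Delta_l|\le1/4$ entrywise. Draw independent uniform signs $z_l$, and let the target be $P=1/2+\sum_lz_l\Delta_l$.

Two models differing in one sign have Kullback–Leibler divergence at most $(64/3)\delta\|\Delta_l\|_F^2\le2/3$. By Pinsker's inequality, any estimate of $z_l$ is wrong with probability at least $1/5$. Apply this to the sign of $\langle\hat P-1/2,\Delta_l\rangle$. Orthogonality gives

$$
\mathbb E\|\hat P-P\|_F^2\ge\tfrac15\sum_l\|\Delta_l\|_F^2. \tag{A.11}
$$

Each such family is closed under $P\mapsto1-P$, so it suffices to check the class condition for $P$.

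For (a), put $\ell=\min\{q,\lfloor1+\beta\sqrt{s/r}\rfloor\}$ and $u=\min\{\ell(r-1),\lfloor s\rfloor\}$. Take $u$ disjoint blocks of $\lfloor m/u\rfloor$ items. For each user and block, let one $\Delta_l$ equal $\sqrt{u/(32s)}$ on that user's entries in the block and zero elsewhere.

Use $\ell$ subspaces, each spanned by the constant vector and at most $r-1$ block indicators. Place the constant $1/2$ in the main component. The other components have total norm at most $(\ell-1)\sqrt{r/\delta}\le\beta\sqrt m$. Thus $P\in\mathcal M(r,q,\beta)$, and (A.11) gives normalized risk at least $cu/s\ge c'\varphi$.

Next, put $u=\min\{q(r-1),\lfloor n\delta\rfloor\}$ and take $u$ disjoint blocks of $\lfloor n/u\rfloor$ users. For each block and item, let one $\Delta_l$ equal $\sqrt{u/(32n\delta)}$ there and zero elsewhere. The matrix $P-1/2$ has at most $q(r-1)$ distinct nonzero rows, so $P\in\mathcal M(r,q,0)$. The normalized risk is at least $c\min\{1,rq/(n\delta)\}$. The larger of the two bounds proves (a).

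For (b), choose a power of two $\ell\in(\sqrt s/2,\sqrt s]$. Repeating the columns of a Hadamard matrix gives orthogonal vectors $h_1,\dots,h_\ell\in\{0,\pm1\}^m$ with squared norms at least $m/2$. For each user $i$ and each $a\le\ell$, let one $\Delta_l$ have row $i$ equal to $h_a/\sqrt{32s}$ and all other rows zero. Every row of $P$ is an average of $\ell$ of the $2\ell\le q$ profiles $1/2\pm\ell h_a/\sqrt{32s}$. By (A.11), the normalized risk is at least $c\ell/s\ge c's^{-1/2}$. $\square$
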